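# Exponential Convergence in Probability for Stochastic Derivative-Free Optimization, with the Optimal Order of the Exponent in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Larson and Billups proved that a trust region method using only noisy function values drives the gradient to zero in probability. We study how fast this can happen. Let $f:\mathbb R^n\to\mathbb R$ have an $L$-Lipschitz gradient and initial gap at most $D$, and let the noise be independent with mean zero and variance at most $\sigma^2$. Suppose that $\epsilon^2\le L\sigma$ and that $T=LD/\epsilon^2$ exceeds an absolute constant. Given these parameters and a budget of $N\ge C(n+\log T)^2L^3D\sigma^2\epsilon^{-6}$ evaluations, our method returns a point whose gradient norm exceeds $\epsilon$ with probability at most
$$\exp\Big(-\frac{cN\epsilon^4}{L^2\sigma^2(n+\log T)\log T}\Big).$$
When $n\ge C\log^3T$, no algorithm improves this worst-case exponent by more than a constant factor, even for Gaussian noise. In particular, the logarithm is necessary there. In every dimension the exponent is optimal up to a factor $O(\log^2T)$. A variant that is given none of the parameters drives the gradient to zero almost surely and, for large $N$, satisfies the same bound up to powers of $\log N$.

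## 1 Introduction

We seek an approximate stationary point of $f:\mathbb R^n\to\mathbb R$ when an evaluation at $x$ returns only
$$\bar f(x)=f(x)+\xi .$$
The noise $\xi$ is drawn afresh at each evaluation and has mean zero and variance at most $\sigma^2$. The gradient of $f$ is $L$-Lipschitz, and the starting point satisfies $f(x^0)-\inf f\le D$. An algorithm makes at most $N$ evaluations and returns a point $\hat x$. Our subject is the failure probability
$$\mathbb P\big[\|\nabla f(\hat x)\|>\epsilon\big]. \tag{1}$$

Larson and Billups [16, Theorem 1] showed that this probability tends to zero along the iterates of their trust region method, provided $f$ has bounded level sets. They gave no rate. Almost sure convergence has been proved for STORM [6] and ASTRO-DF [20]. Such methods reach a point with gradient norm at most $\epsilon$ in $O(\epsilon^{-2})$ expected iterations [2] and $\tilde O(\epsilon^{-6})$ evaluations [14, 15]. Randomized finite differences achieve $O(n^2\epsilon^{-6})$ evaluations in mean square [1]. Robust estimators have been brought into STORM [17]. Common random numbers permit fewer evaluations [8, 14], but they are unavailable in our model.

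Much less is known about the decay of (1). Cao et al. [3] prove exponential tail bounds, under subexponential noise, for the first iteration at which the gradient is small. Such a bound does not tell the user which iterate to return. The usual remedy, due to Ghadimi and Lan [11], obtains failure probability $p$ by repeating the optimization about $\log(1/p)$ times and testing the results. Applied to [1], it gives a bound on (1) no better than $\exp(-cN\epsilon^6/(n^2L^3D\sigma^2))$.

We modify the trust region framework so that errors are repaired within a single run. When a step is rejected, the method doubles its sampling effort and slightly raises the threshold for moving. It also stores its earlier iterates and retreats when the current one turns out to be too high. As in [16], repeated sampling is avoided: for $n\ge2$, almost surely no point is evaluated twice.

Write $T=LD/\epsilon^2$, and suppose that $T\ge C$, $\epsilon^2\le L\sigma$, $n\ge C\log^3T$, and $N\ge Cn^2L^3D\sigma^2\epsilon^{-6}$. We prove that the smallest worst-case value of (1), over all algorithms that know these parameters, is
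$$\exp\Big(-\Theta\Big(\frac{N\epsilon^4}{nL^2\sigma^2\log T}\Big)\Big). \tag{2}$$
This exponent exceeds the one obtained by repetition by a factor of order $nT/\log T$. At the budget for which [1] guarantees a constant failure probability, our method already fails with probability at most $\exp(-cnT/\log T)$. To our knowledge, neither the upper nor the lower bound in (2) was known. For smaller $n$, we give upper and lower bounds on the exponent that differ by a factor $O(\log^2T)$. We also give a version that needs no problem constants and attains nearly the same rate under the assumptions of [16].

The closest precedents lie outside continuous optimization. Rejection thresholds that drift with the sample size were used by Grossman and Moshkovitz [13] and by Gong and Sellke [12] to select a good arm from an infinite pool. Gong and Sellke show that the optimal failure probability there is $\exp(-\Theta(N/\log^2N))$; see also [5] for finitely many arms. We borrow the drifting threshold, and also their idea of an adversary under which an arm slowly worsens as it is sampled. Only one logarithm appears in (2) because the gradient errors that are hard to detect lie in new, orthogonal directions and therefore add in squares. Retreating to undo errors comes from noisy search [9]. Our hard functions use the hidden directions and clipping of Carmon et al. [4], arranged in a tree. Recursive hidden paths also underlie the recent exact-oracle lower bounds in fixed dimension [19].

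Section 2 collects preliminary facts, and Section 3 states the algorithm. Section 4 proves the upper bounds and Section 5 the lower bounds. Section 6 concludes. The appendix constructs the estimates that the algorithm uses.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced operator norm, and $B(x;\Delta)$ is a closed ball. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 2 Background

Sampling in a ball gives unbiased information about a local average of $f$. We first relate this average to $f$ and then recall how to estimate a mean when only the variance is finite.

### 2.1 Smoothing and proximal decrease

**Definition 1.** For $\Delta>0$, let $f_\Delta(x)$ be the average of $f$ over $B(x;\Delta)$, and put $\delta=L\Delta^2$. Define
$$\Phi_x(y)=f_\Delta(y)+L\|y-x\|^2,\qquad \varphi(x)=f_\Delta(x)-\min_y\Phi_x(y).$$

The quadratic penalty takes the place of a trust region constraint, and $\varphi(x)$ is the best penalized decrease available from $x$. Stationarity measures based on this proximal problem are standard [7].

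**Lemma 1.** *Let $\nabla f$ be $L$-Lipschitz.*

1. *$\nabla f_\Delta$ is $L$-Lipschitz, $\|\nabla f_\Delta-\nabla f\|\le L\Delta$, and $\inf f\le f_\Delta\le f+\delta/2$.*
2. *$\nabla f_\Delta(x)=(n/\Delta)\,\mathbb E[f(x+\Delta u)u]$ for $u$ uniform on the unit sphere.*
3. *$\Phi_x$ is $L$-strongly convex with $3L$-Lipschitz gradient, and $\|\nabla f_\Delta(x)\|^2\le6L\varphi(x)$.*

*Proof.* Part 1 follows by averaging the Lipschitz and Taylor inequalities. Part 2 is the divergence theorem; see [10]. The first claim of part 3 follows from part 1. The second follows by evaluating $\Phi_x$ at $x-\nabla f_\Delta(x)/(3L)$. □

### 2.2 Robust estimates

**Lemma 2.** [18, Theorem 1] *Let $\mu\ge1$ and $m\ge C\mu$. There is an estimator, depending only on $\mu$ and the sample, with the following property. Given $m$ independent copies of any random vector with covariance matrix $\Sigma$, its squared distance from the mean is at most $C(\operatorname{tr}\Sigma+\mu\|\Sigma\|)/m$ with probability at least $1-e^{-\mu}$.*

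## 3 Algorithm

The inputs are $L,D,\sigma,\epsilon$, with $T=LD/\epsilon^2\ge2$ and $\epsilon^2\le L\sigma$, and a failure probability $p\in(0,1)$. Set
$$\Delta=\frac{\epsilon}{6L},\qquad K=\lceil\log_2(37T)\rceil,\qquad \lambda=7+2^{-K}\log\frac1p .$$
Each iteration has a *level* $i\in\{0,\dots,K\}$ and a *weight* $2^i$, which measures its sampling effort. Its tolerance and threshold are
$$\rho_i=\frac1{40}\Big(2^{-i/2}+\frac1K\Big),\qquad \tau_i=\rho_0+7\sum_{j<i}\rho_j .$$
The $\rho_i$ decrease, and $\sum_{j<K}\rho_j\le4.5/40$. Hence
$$\rho_i\le\tfrac1{20},\qquad \rho_i\le\tau_i\le1. \tag{3}$$

Let $A(x)=f_\Delta(x)-f_\Delta(x^0)$. An iteration at the point $x$ and level $i$ computes a trial point $y$ and two estimates $F^0$ and $F^s$. We call it *accurate* if both of the following conditions hold.

**Condition 1:** $\Phi_x(y)-\min\Phi_x\le\rho_i(\varphi(x)+\delta)$.

**Condition 2:** $|F^0-A(x)|\le\rho_i\delta$ and $\big|F^s-A(y)-L\|y-x\|^2\big|\le\rho_i\delta$.

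Proposition 3 in the appendix constructs $y$, $F^0$, and $F^s$ so that, conditionally on the past, the iteration is inaccurate with probability at most $\exp(-2^i\lambda)$.

The algorithm keeps a list $x_0,\dots,x_d$. Each entry $x_j$ is meant to lie at least $j\delta$ below the starting value.

> **Algorithm 1: Penalized trust region method with retreats.**
>
> Set $d=0$, $x_0=x^0$, $i=0$, and $w=0$. While $w<9\cdot2^K$, do the following.
>
> 1. Compute $y,F^0,F^s$ at the point $x_d$ and level $i$. Add $2^i$ to $w$.
> 2. If $d\ge1$ and $F^0>(-d+\tau_i)\delta$, *retreat*: delete $x_d$, decrease $d$ by one, and set $i=0$.
> 3. Otherwise, if $F^s<(-d-1-\tau_i)\delta$, *advance*: increase $d$ by one, set $x_d=y$, and set $i=0$.
> 4. Otherwise, *stay*: return $x_d$ if $i=K$, and increase $i$ by one if $i<K$.
>
> If the loop ends without returning, return $x_d$.

Advances and retreats are called *moves*. An entry $x_j$ of the list is *sound* if $A(x_j)\le-j\delta$.

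## 4 Convergence Analysis

We work under the following assumptions. Those of [16] imply them for some finite $L$, $D$, and $\sigma$.

**Assumption 1.** *Conditionally on the past, the noise in an evaluation at $x$ has a distribution that depends only on $x$, with mean zero and variance at most $\sigma^2$.*

**Assumption 2.** *$\nabla f$ is $L$-Lipschitz and $f(x^0)-\inf f\le D$.*

The argument has four steps.

- Lemma 3 shows that an accurate decision to stay is not reversed by the next iteration if that one is accurate too.
- Lemma 4 bounds the total weight in terms of the weight of the inaccurate iterations.
- Theorem 1 deduces the exponential bound.
- Theorem 2 treats all accuracies and budgets in one run.

**Lemma 3.** *Consider an accurate iteration at $x=x_d$ and level $i$.*

1. *If it advances, the new entry is sound. If it retreats, the deleted entry is not sound.*
2. *If it stays, then $\varphi(x)\le4\delta$ and $\|\nabla f(x)\|\le\epsilon$.*
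3. *If it stays and the next iteration is accurate, then the next iteration also stays.*

*Proof.* Part 1 follows from Condition 2 and $\tau_i\ge\rho_i$.

Suppose the iteration stays. Then $A(x)\le(-d+\tau_i+\rho_i)\delta$. This holds for $d=0$ as well, since $A(x_0)=0$. Conditions 1 and 2 give
$$(-d-1-\tau_i)\delta\le F^s\le A(x)-\varphi(x)+\rho_i\varphi(x)+2\rho_i\delta . \tag{4}$$
Thus $(1-\rho_i)\varphi(x)\le(1+2\tau_i+3\rho_i)\delta$, and (3) yields $\varphi(x)\le4\delta$. By Lemma 1,
$$\|\nabla f(x)\|\le(\sqrt{24}+1)L\Delta\le\epsilon .$$

For part 3, mark the estimates of the next iteration with a subscript $+$. If $d\ge1$, then
$$F^0_+\le F^0+2\rho_i\delta\le(-d+\tau_{i+1})\delta,$$
so there is no retreat. Whatever the new trial point is, Condition 2 gives $F^s_+\ge A(x)-\varphi(x)-\rho_i\delta$. By (4) and $\varphi(x)\le4\delta$, this is at least
$$(-d-1-\tau_i-7\rho_i)\delta=(-d-1-\tau_{i+1})\delta .$$
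So there is no advance. □

**Lemma 4.** *After any iteration, let $E$ be the total weight of the inaccurate iterations so far. Then $w<3\cdot2^K+6E$.*

*Proof.* By Lemma 3, every unsound entry was added by an inaccurate iteration. Moreover, every retreat either is inaccurate or deletes an unsound entry. Hence the number of retreats plus the number of unsound entries now in the list is at most $E$.

A sound entry has index at most $(D+\delta/2)/\delta=36T+1/2\le2^K$. The number of moves equals $d$ plus twice the number of retreats, so it is at most $2^K+2E$.

Divide the iterations into blocks, cutting after each move. A block that ends with a move at level $0$ has weight one, so these blocks contribute at most $2^K+2E$.

A block that ends with a move at level $i\ge1$ has weight less than $2^{i+1}$. By Lemma 3, one of its last two iterations is inaccurate, and that iteration has weight at least $2^{i-1}$. These blocks therefore contribute at most $4E$. The unfinished block, if there is one, has weight less than $2^{K+1}$. □

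**Theorem 1.** *Let Assumptions 1–2 hold, with $T\ge2$ and $\epsilon^2\le L\sigma$. Algorithm 1 always makes at most*
$$\frac{CL^2\sigma^2}{\epsilon^4}\Big[(n+\log T)^2\,T+(n+\log T)\log T\,\log\frac1p\Big] \tag{5}$$
*evaluations, and its output satisfies $\mathbb P[\|\nabla f(\hat x)\|>\epsilon]\le p$. Consequently, for any budget $N\ge C(n+\log T)^2L^3D\sigma^2\epsilon^{-6}$, one can choose $p$ so that the budget is respected and*
$$\mathbb P\big[\|\nabla f(\hat x)\|>\epsilon\big]\le\exp\Big(-\frac{cN\epsilon^4}{L^2\sigma^2(n+\log T)\log T}\Big).$$

*Proof.* By Proposition 3, an iteration of level $i$ multiplies $e^{\lambda E}$ by a factor whose conditional mean is at most $1+e^{-2^i\lambda}e^{2^i\lambda}=2$. There are at most $9\cdot2^K$ iterations. Since $9\log2<7$, Markov's inequality gives, for the final value of $E$,
$$\mathbb P[E\ge2^K]\le2^{9\cdot2^K}e^{-\lambda2^K}\le p .$$

Suppose $E<2^K$. Lemma 4 gives $w<9\cdot2^K$ throughout, so the algorithm returns from an iteration of level $K$ that stays. This iteration has weight $2^K>E$ and is therefore accurate. Lemma 3 gives $\|\nabla f(\hat x)\|\le\epsilon$.

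The total weight never exceeds $10\cdot2^K$. By Proposition 3, the number of evaluations is at most
$$C\,2^K(\sigma/\delta)^2\big(n^2+\lambda K(n+K)\big).$$
This is bounded by (5), because $2^K\le74T$ and $\delta=\epsilon^2/(36L)$. For the last claim, choose $p$ so that the second term of (5) equals $N/2$. □

To handle all accuracies at once, we need a test for a small gradient. Apply part 2 of Proposition 1 with $\rho=1/16$ and $\Delta=\epsilon/(6L)$. Using at most $Cn(n+\mu)L^2\sigma^2\epsilon^{-4}$ evaluations, it produces a vector $g$ that, by Lemma 1, satisfies
$$\|g-\nabla f(x)\|\le\tfrac14\big(\epsilon+\|\nabla f(x)\|\big) \tag{6}$$
with probability at least $1-e^{-\mu}$. We say that $x$ *passes the $\epsilon$-test* if $\|g\|\le3\epsilon/2$. When (6) holds, a point with $\|\nabla f(x)\|\le\epsilon$ passes, and a point that passes has $\|\nabla f(x)\|\le3\epsilon$.

**Theorem 2.** *Let Assumptions 1–2 hold. Given only a bound $M\ge\max\{L,D,\sigma\}$, a single run can produce points $\hat x_N$, each available after at most $N$ evaluations, with the following property. For all $\eta\in(0,1/2]$, with $\ell=\log(1/\eta)$, and all $N\ge C\eta^{-6}\ell^2(n+\ell)^2$,*
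$$\mathbb P\big[\|\nabla f(\hat x_N)\|>M\eta\big]\le\exp\Big(-\frac{cN\eta^4}{\ell^3(n+\ell)}\Big). \tag{7}$$
*If no bound is given, a run exists for which the same holds with $\log_2N$ in place of $M$, provided also $N\ge N_0(L,D,\sigma)$. In both cases $\nabla f(\hat x_N)\to0$ almost surely.*

*Proof.* The run consists of rounds $m=1,2,\dots$. In round $m$, let $J$ be the largest integer $j\ge0$ with $729^jj^2(n+j)^2\le2^m$. Put $\epsilon_j=M3^{-j}$ and
$$\mu_j=\frac{2^m}{81^jj^3(n+j)},\qquad 1\le j\le J .$$
Then $\mu_j\ge9$, and $\mu_{j-1}\ge81\mu_j$ for $j\ge2$.

Use $M$ in place of each of $L$, $D$, and $\sigma$. Start with $z=x^0$. For $j=J,J-1,\dots,1$, apply the $\epsilon_j$-test to $z$ with $\mu=\mu_j$. If $z$ fails, replace it by the output of Algorithm 1 with $\epsilon=\epsilon_j$ and $p=e^{-\mu_j}$. The round returns the final $z$.

By (5), step $j$ costs at most $C2^m/j^2$ evaluations. The round therefore costs at most $C_12^m$, for an absolute constant $C_1\ge1$. Let $\hat x_N$ be the output of the last round $m$ with $C_12^{m+1}\le N$, or $x^0$ if there is none.

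Fix $j\le J$. Suppose that (6) holds at steps $j,\dots,1$, and that Algorithm 1 succeeds at step $j$ if it is called. After step $j$ we then have $\|\nabla f(z)\|\le3\epsilon_j=\epsilon_{j-1}$, so $z$ passes every remaining test. The output of the round thus has gradient norm above $\epsilon_{j-1}$ with probability at most
$$e^{-\mu_j}+\sum_{j'\le j}e^{-\mu_{j'}}\le3e^{-\mu_j}\le e^{-\mu_j/2}.$$
Take the least $j$ with $3^{1-j}\le\eta$. Since $2^m>N/(4C_1)$, the hypothesis on $N$ ensures $j\le J$, and (7) follows.

If no bound is given, use $M=m$ in round $m$. This does not change the costs, it is a valid bound for all large $m$, and $m\le\log_2N$. Almost sure convergence follows from the Borel–Cantelli lemma with $\eta=N^{-1/7}$. □

## 5 Lower Bounds

In this section the noise is $\mathcal N(0,\sigma^2)$. An *algorithm* is any adaptive, possibly randomized rule that makes at most $N$ evaluations and returns a point. It may know all the parameters. We may assume that it makes exactly $N$ evaluations and that $x^0=0$. A function is *admissible* if it satisfies Assumption 2 and has bounded level sets.

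A standard two-point argument applies in every dimension.

**Theorem 3.** *If $T\ge C$, then for every algorithm there is an admissible $f$ with*
$$\mathbb P\big[\|\nabla f(\hat x)\|>\epsilon\big]\ge\tfrac14\exp\Big(-\frac{CN\epsilon^4}{nL^2\sigma^2}\Big).$$

*Proof.* Let $f_0(x)=L\|x\|^2/4$ and $B=B(0;2\epsilon/L)$. Outside $B$ we have $\|\nabla f_0\|>\epsilon$. We may therefore assume that, on $f_0$, the output lies in $B$ with probability at least $1/2$.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Let $R$ be a large absolute multiple of $\epsilon/L$. For the coordinate vectors $e_1,\dots,e_n$, put
$$f_j(x)=f_0(x)+3\epsilon\,(e_j^Tx)\,\chi(\|x\|/R).$$
The added term has Hessian norm at most $L/2$ and magnitude at most $6\epsilon R\le D$. So $f_j$ is admissible, and $\|\nabla f_j\|\ge2\epsilon$ on $B$.

Everywhere, $\sum_j(f_j-f_0)^2\le36\epsilon^2R^2$. Hence, for some $j$, the relative entropy $H$ of the run on $f_0$ with respect to the run on $f_j$ is at most $18N\epsilon^2R^2/(n\sigma^2)$. The data processing inequality gives $H\ge\frac12\log(1/\mathbb P_{f_j}[\hat x\in B])-\log2$, which proves the claim. □

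To gain the factor $\log T$, we build a function with about $T$ plateaus that must be crossed in order. Each plateau can be tilted in about $\log T$ orthogonal directions. A new direction is added whenever the number of evaluations on that plateau doubles.

### 5.1 Test functions

Let $k\ge2$ and $n\ge Ck^3$. Take a complete binary tree with $2^k$ leaves. The leaves have height $0$, and the left and right children of a node $\nu$ are $\nu_-$ and $\nu_+$.

For each height $h\in\{0,\dots,k\}$, reserve two blocks of coordinates, called *registers*. The left children of height $h$ share one, and the right children share the other. The root counts as a left child. Registers of height $0$ have dimension $\lfloor n/4\rfloor$, and the others have dimension $\lfloor n/(4k)\rfloor$. The scale of height $h$ is $r_h=(h+1)2^{h/2}$.

Each node $\nu$ has a *frame* of orthonormal vectors $v_{\nu,1},\dots,v_{\nu,k}$ in its register. A *pattern* $\pi$ assigns a *count* $i_\nu\in\{0,\dots,k\}$ to each leaf. An internal node has count $k$ if its right child has positive count, and count $0$ otherwise.

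Fix a smooth radial map $\Pi$ into $B(0;8)$ that is the identity on $B(0;7)$ and whose first two derivatives are bounded by absolute constants. If $\nu$ has height $h$ and $z$ is the component of $x$ in its register, define
$$a_{\nu,l}=v_{\nu,l}^T\,\Pi(z/r_h),\qquad q_\nu=\sum_{l\le i_\nu}\max\{a_{\nu,l},0\}^2,\qquad t_\nu=\frac1{\sqrt k}\sum_{l\le i_\nu}a_{\nu,l}.$$
Here $q_\nu$ measures progress at $\nu$, and $t_\nu\in[-8,8]$ is its tilt.

Fix smooth monotone functions $\alpha,\beta,\gamma$ on $[0,\infty)$ such that

- $\alpha=1$ on $[0,2]$ and $\alpha=0$ on $[3,\infty)$;
- $\beta=0$ on $[0,5]$ and $\beta=1$ on $[6,\infty)$;
- $\gamma=0$ on $[0,1]$, $\gamma'\ge1$ on $[2,6]$, and $\gamma=6$ on $[7,\infty)$.

Let $H_0=16$ and $H_h=2(H_{h-1}+6r_{h-1})+16r_h$. Since $\sum_hr_h2^{-h}<\infty$, we have $H_h\le C2^h$. For a node $\nu$ of height $h$, define
$$W_\nu=\begin{cases}t_\nu+8,&h=0,\\ G_{\nu_-}+\beta(q_{\nu_-})\big[G_{\nu_+}+\beta(q_{\nu_+})\,r_h(t_\nu+8)\big],&h\ge1,\end{cases}$$
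$$G_\nu=\alpha(q_\nu)W_\nu+(1-\alpha(q_\nu))H_h+r_h\gamma(q_\nu).$$
Once $q_\nu\ge3$, the subtree below $\nu$ is replaced by a constant, so its registers can be used again.

Write $G$ for $G_{\rm root}$, and let $z'$ collect the coordinates that lie in no register. With an absolute constant $C_2$ chosen below, set
$$F^\pi(x)=-G+C_2\sum_{\text{registers }z}\max\{\|z\|-6r_h,0\}^2+\tfrac12\|z'\|^2 .$$

We record three facts, regarding the $q_\nu$ and $t_\nu$ as independent variables.

**(F1)** By induction, $0\le W_\nu\le H_h$ and $0\le G_\nu\le H_h+6r_h$. It follows that $W_\nu$ and $G_\nu$ are nondecreasing in every variable. Also $\partial G/\partial q_\nu\le C2^h$.

**(F2)** $G$ is affine in the tilts. The coefficient of $t_\nu$ is $r_h$ times a product of factors in $[0,1]$. There is a factor $\alpha(q)$ for $\nu$ and for each of its ancestors. There is a factor $\beta(q)$ for each left sibling of these nodes and for each child of $\nu$.

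**(F3)** Among the nodes that share a register, at most one has $(\partial G/\partial q_\nu,\partial G/\partial t_\nu)\ne0$. Indeed, two such nodes are proper descendants of $\kappa_-$ and $\kappa_+$, respectively, for some node $\kappa$. Their derivatives contain the factors $\alpha(q_{\kappa_-})$ and $\beta(q_{\kappa_-})$, and $\alpha\beta\equiv0$.

As functions of $x$, both $q_\nu$ and $t_\nu$ are bounded, have gradient norm at most $C/r_h$, and have a $C/r_h^2$-Lipschitz gradient. By (F1)–(F3), the gradient of $G$ in a register of height $h$ has norm at most $C2^h/r_h+C\le Cr_h$. We can therefore choose $C_2$ so that
$$\|\nabla F^\pi(x)\|\ge1\quad\text{whenever some register has }\|z\|\ge7r_h. \tag{8}$$

**Lemma 5.** *There are absolute constants $L_0,D_0\ge1$ such that, for all frames and patterns, $F^\pi$ has bounded level sets, $\nabla F^\pi$ is $L_0$-Lipschitz, and $F^\pi(0)-\inf F^\pi\le D_02^k$.*

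*Proof.* The first and last claims follow from $0\le G\le C2^k$. The penalty terms act on disjoint coordinates, so their sum has a $C$-Lipschitz gradient.

For $h\ge1$, expanding the definitions gives
$$W_\nu=\alpha(q_{\nu_-})W_{\nu_-}+\beta(q_{\nu_-})\alpha(q_{\nu_+})W_{\nu_+}+Y_\nu . \tag{9}$$
The two coefficients are nonnegative and sum to at most one. The remainder $Y_\nu$ is a smooth function of $(q_{\nu_-},q_{\nu_+},t_\nu)$ whose first two derivatives are bounded by $C2^h$.

Let $B_h$ and $\Lambda_h$ be the largest gradient norm and essential Hessian norm of the $W_\nu$ of height $h$. Then $B_0,\Lambda_0\le C$, and (9) gives
$$B_h\le B_{h-1}+\frac{C2^h}{r_h},\qquad \Lambda_h\le\Lambda_{h-1}+\frac{CB_{h-1}}{r_h}+\frac{C2^h}{r_h^2}.$$
The first recursion yields $B_h\le C2^{h/2}/(h+1)$. The second then yields $\Lambda_h\le\Lambda_{h-1}+C/(h+1)^2$, so $\Lambda_h\le C$. The same product rule, applied once more, bounds the Hessian of $G$. □

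Given $x$ and $\pi$, descend from the root as follows. Go to the left child if its $q$ is below $4$. Otherwise, go to the right child if its $q$ is below $4$. Stop if neither move is possible. The last node reached is the *active node* of $x$. An active internal node has count $k$, because its right child has $q\ge4$.

**Lemma 6.** *Let the pattern $\tilde\pi$ have counts at least those of $\pi$, and mark its quantities with a tilde. Let $\nu$ be the active node of $x$ under $\pi$. Suppose that, at $x$, we have $\tilde q_\kappa-q_\kappa\le1$ for all nodes $\kappa$ and $\tilde q_\kappa-q_\kappa\le\omega$ for all leaves $\kappa$.*

1. *$|F^{\tilde\pi}(x)-F^\pi(x)|\le C\omega+|\tilde t_\nu-t_\nu|$.*
2. *If the root has count $0$ in $\pi$ and $\nu$ has count $k$ in $\tilde\pi$, then $\|\nabla F^{\tilde\pi}(x)\|\ge1/2$.*

*Proof.* Note that $q_\kappa\le\tilde q_\kappa\le q_\kappa+1$. Under either pattern, a nonzero factor $\alpha$ at $\kappa$ forces $q_\kappa<4$, and a nonzero factor $\beta$ forces $q_\kappa>4$. By (F2), only the tilt of $\nu$ can have a nonzero coefficient.

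For part 1, first change the tilts. If $\nu$ is internal, then $\tilde t_\nu=t_\nu$. If $\nu$ is a leaf, its coefficient is at most one. Next change the $q_\kappa$. At an internal node, $q_\kappa$ either is unchanged or remains in $[0,1]$, where $\alpha$, $\beta$, and $\gamma$ are constant. The changes at the leaves alter each $W_\kappa$ of height one by at most $C\omega$. By (9), this bound does not grow on the way to the root.

For part 2, work under $\tilde\pi$. By (8), we may assume that every register satisfies $\|z\|<7r_h$, so that $\Pi$ acts as the identity. Starting at the root, where $\tilde q\le1$, we descend through nodes $\kappa$ with $\tilde q_\kappa\le6$. Stop if $\tilde q_\kappa\ge2$. Otherwise, pass to the leftmost child with $\tilde q\le6$, and stop if there is none.

Every proper ancestor of the final node $\kappa$ has $\alpha=1$, and every child that was skipped has $\beta=1$. By (F1) and (F2), one of the following holds, where $h$ is the height of $\kappa$:

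- $\tilde q_\kappa\in[2,6]$ and $\partial G/\partial q_\kappa\ge r_h$;
- $\partial G/\partial t_\kappa=r_h$, in which case $\kappa=\nu$ has count $k$.

By (F3), the gradient of $G$ in the register of $\kappa$ is
$$g=\frac1{r_h}\sum_{l\le\tilde i_\kappa}\Big(2\frac{\partial G}{\partial q_\kappa}\max\{a_{\kappa,l},0\}+\frac1{\sqrt k}\frac{\partial G}{\partial t_\kappa}\Big)v_{\kappa,l}.$$
All terms in the parentheses are nonnegative. Hence $\|g\|\ge1$ in both cases, and $g^Tz\le\|g\|\,r_h\sqrt{\tilde q_\kappa}\le3r_h\|g\|$.

The gradient of $F^{\tilde\pi}$ in this register is $-g+\theta z$, where $\theta\ge0$, and $\theta=0$ unless $\|z\|>6r_h$. Therefore
$$\|-g+\theta z\|^2\ge\|g\|^2-\theta\|g\|\|z\|+\theta^2\|z\|^2\ge\tfrac34\|g\|^2 .\qquad\square$$

### 5.2 An auxiliary experiment

Let $N\ge2^k$ and $b=\lfloor N/2^k\rfloor+1$. Draw the frames independently and uniformly. We run the algorithm while the pattern changes, starting with all counts zero. The vector $v_{\nu,l}$ is *revealed* when the count of $\nu$ first becomes at least $l$.

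Let $\pi_j$ be the pattern in force at the $j$th query $y_j$. The answer is $F^{\pi_j}(y_j)$ plus Gaussian noise. Suppose the active node of $y_j$ is a leaf $\nu$ with count $i<k$. We then *charge* the query to $(\nu,i)$. Once $2^ib$ queries have been charged to $(\nu,i)$, the count of $\nu$ rises to $i+1$.

Let $y_{N+1}$ be the output, and let $\pi_{N+1}$ be the pattern at that time. If the active node of $y_{N+1}$ is a leaf, we raise its count to $k$, one step at a time. Call the resulting pattern $\pi^*$.

**Lemma 7.** *In this experiment:*

1. *$\pi^*$ belongs to a fixed set $\mathcal S$ of at most $8^{2^k}$ patterns;*
2. *$\|\nabla F^{\pi^*}(y_{N+1})\|\ge1/2$ with probability at least $3/4$;*
3. *$\mathbb E\sum_{j\le N}\big(F^{\pi_j}(y_j)-F^{\pi^*}(y_j)\big)^2\le CN/(nk)$.*

*Proof.* Before the output, each increase of a leaf count consumes at least $b$ queries. The leaf counts of $\pi^*$ therefore sum to at most $2^k+k\le2\cdot2^k$. There are at most $\binom{3\cdot2^k}{2^k}\le8^{2^k}$ such patterns. This proves part 1.

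The experiment uses only revealed vectors. Given its history, the unrevealed vectors of each node thus form a uniform frame in the orthogonal complement of the revealed ones. This complement has at least half the dimension of the register.

We use a standard consequence of concentration on the sphere [21, Chapter 5]. For $s\ge1$, the squared projection of a unit vector in $\mathbb R^m$ on a uniform subspace of dimension at most $k$ exceeds $C(k+s)/m$ with probability at most $e^{-s}$. Take $s=4k+2\log n$ and sum over the fewer than $2^{k+1}$ nodes. For each $j\le N+1$, except with probability $4^{-k}n^{-2}$, the hypotheses of Lemma 6 then hold for $(x,\pi,\tilde\pi)=(y_j,\pi_j,\pi^*)$, with
$$\omega=C(k+\log n)/n .$$
Here $n\ge Ck^3$ makes the bound $Ck(k+\log n)/n$ for internal nodes at most one. It also gives $\omega^2\le C/(nk)$.

For part 2, list the nodes in post-order: left subtree, right subtree, node. The nodes with positive count always form an initial segment of this list, for two reasons. The predecessor of an internal node is its right child. The predecessor of an active leaf, other than the first leaf, is the left child skipped at the last right turn, and this child has $q\ge4$.

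Since $2^kb>N$, some leaf has count $0$ in $\pi_{N+1}$, and hence so does the root. Part 2 now follows from Lemma 6.

For part 3, each difference is at most $C2^k$, so the exceptional events contribute at most $CN/n^2$. The terms $C\omega$ contribute at most $CN/(nk)$. It remains to bound the tilt terms, which vanish for queries that were not charged. If $y_j$ was charged to $(\nu,i)$, the Cauchy–Schwarz inequality gives
$$(t^*_\nu-t_\nu)^2\le\frac2k\sum_{l=i+1}^{i^*_\nu}(l-i)^2\,a_{\nu,l}(y_j)^2 .$$

Group the terms on the right by the vector $v_{\nu,l}$. All the queries involved are made before that vector is revealed, and the decision to reveal it does not depend on its value. Conditionally on the history at that moment, $\mathbb E\,a_{\nu,l}(y_j)^2\le C/n$. The vector therefore contributes, in conditional expectation, at most
$$\frac C{nk}\sum_{i<l}(l-i)^2\,2^ib\le\frac{C\,2^lb}{nk}.$$
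Over the leaf vectors revealed before the output, the numbers $2^lb$ sum to at most $2N$. Over those revealed afterwards, they sum to at most $2^{k+1}b\le4N$. □

**Theorem 4.** *Let $T\ge C$, $n\ge C\log^3T$, and $N\ge T$. For every algorithm there is an admissible $f$ with*
$$\mathbb P\big[\|\nabla f(\hat x)\|>\epsilon\big]\ge\exp\Big(-CT-\frac{CN\epsilon^4}{nL^2\sigma^2\log T}\Big).$$

*Proof.* Let $k$ be the largest integer with $9L_0D_02^k\le T$. By Lemma 5, the functions
$$f^\pi(x)=\frac{9L_0\epsilon^2}{L}\,F^\pi\Big(\frac{Lx}{3L_0\epsilon}\Big)$$
are admissible. Their gradient norm exceeds $\epsilon$ wherever $\|\nabla F^\pi\|\ge1/2$. After rescaling, we may regard the algorithm as acting on $F^\pi$ with noise level $\bar\sigma=L\sigma/(9L_0\epsilon^2)$.

Let $Q$ be the joint law of the frames, the algorithm's random seed, and the answers in the auxiliary experiment. Write the $j$th answer as $F^{\pi_j}(y_j)+\bar\sigma\xi_j$. Let $P_\pi$ be the corresponding law when all answers come from the fixed function $F^\pi$. Put
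$$d_j^\pi=\frac{F^{\pi_j}(y_j)-F^\pi(y_j)}{\bar\sigma},\qquad Z_\pi=\exp\sum_{j\le N}\Big(d_j^\pi\xi_j-\tfrac12(d_j^\pi)^2\Big).$$
For fixed $\pi$, the number $d_j^\pi$ is determined by the frames, the seed, and the earlier answers. Hence $\mathbb E_QZ_\pi=1$. Comparing the Gaussian densities gives
$$\frac{dP_\pi}{dQ}=\frac1{Z_\pi}\exp\Big(-\sum_{j\le N}(d_j^\pi)^2\Big). \tag{10}$$

Let $V=CN/(nk\bar\sigma^2)$. By Lemma 7 and Markov's inequality, each of the following events has $Q$-probability at least $3/4$:
$$\|\nabla F^{\pi^*}(y_{N+1})\|\ge\tfrac12,\qquad \sum_j(d_j^{\pi^*})^2\le V,\qquad \max_{\pi\in\mathcal S}Z_\pi\le4|\mathcal S| .$$
For some fixed $\pi\in\mathcal S$, all three therefore occur together with $\pi^*=\pi$ with $Q$-probability at least $1/(4|\mathcal S|)$. By (10),
$$P_\pi\big[\|\nabla F^\pi(y_{N+1})\|\ge\tfrac12\big]\ge\frac{e^{-V}}{16|\mathcal S|^2}.$$
This probability is an average over the frames, so the bound holds for some fixed choice of frames. Finally, $\log|\mathcal S|\le CT$ and $k\ge c\log T$. □

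**Corollary 1.** *Let $T\ge C$, $\epsilon^2\le L\sigma$, $n\ge C\log^3T$, and $N\ge Cn^2L^3D\sigma^2\epsilon^{-6}$. Let $p_N$ be the infimum, over algorithms with budget $N$, of the supremum of (1) over all problems satisfying Assumptions 1–2. Then*
$$\frac{cN\epsilon^4}{nL^2\sigma^2\log T}\le\log\frac1{p_N}\le\frac{CN\epsilon^4}{nL^2\sigma^2\log T}.$$

*Proof.* Since $n\ge\log T$, the left inequality follows from Theorem 1. The hypotheses give $N\ge T$ and $T\le CN\epsilon^4/(nL^2\sigma^2\log T)$, so the right inequality follows from Theorem 4. □

## 6 Conclusion

With finite-variance noise and known problem constants, convergence in probability can be made exponentially fast in the number of evaluations. Under the hypotheses of Corollary 1, the best exponent is determined up to absolute constants.

The logarithm in this exponent is the price of a fixed budget. Suppose instead that only the expected cost matters, and let $p\le1/2$. Run Algorithm 1 with failure probability $1/4$, apply the $\epsilon$-test with $\mu=\log(2/p)$, and repeat until the output passes. The expected number of attempts is at most two, so the result has gradient norm at most $3\epsilon$ with probability at least $1-p$. The part of the expected cost that depends on $p$ is then only $O(nL^2\sigma^2\epsilon^{-4}\log(1/p))$.

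Our upper bounds concern a modification of the method of [16], and we have not tuned its constants or tested it numerically. We have not determined the exact power of $\log T$ when $n<C\log^3T$. Nor do we know whether the extra logarithms in Theorem 2 are needed when all accuracies must be served at once.

## Appendix

We construct the estimates used by Algorithm 1. Assumptions 1–2 are in force, $\Delta=\epsilon/(6L)$, and $\epsilon^2\le L\sigma$. Thus $\delta\le\sigma$. Put $S=\sigma^2/\delta^2\ge1$.

**Proposition 1.** *Let $x\in\mathbb R^n$, $0<\rho\le1$, and $\mu\ge1$. Each of the following can be achieved with probability at least $1-e^{-\mu}$.*

1. *With at most $CS\mu/\rho^2$ evaluations, estimate $f_\Delta(x)$ to within $\rho\delta$.*
2. *With at most $CSn(n+\mu)/\rho$ evaluations, find $g$ such that $\|g-\nabla f_\Delta(x)\|^2\le\rho\big(L\delta+\|\nabla f_\Delta(x)\|^2\big)$.*

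*Proof.* For $u$ uniform in the unit ball, the variable $\frac12(\bar f(x+\Delta u)+\bar f(x-\Delta u))$ has mean $f_\Delta(x)$. Its noiseless part is within $\delta/2$ of $f(x)$, so its variance is at most $\delta^2/4+\sigma^2/2\le\sigma^2$. Lemma 2 gives part 1.

For $u$ uniform on the unit sphere, let
$$Z=\frac n{2\Delta}\big(\bar f(x+\Delta u)-\bar f(x-\Delta u)\big)u .$$
By Lemma 1, $\mathbb EZ=\nabla f_\Delta(x)$. The noiseless difference is within $\delta$ of $2\Delta\nabla f(x)^Tu$. For a unit vector $v$ and any vector $a$, we have $\mathbb E(v^Tu)^2=1/n$ and $\mathbb E[(a^Tu)^2(v^Tu)^2]\le3\|a\|^2/n^2$. Hence
$$\mathbb E(v^TZ)^2\le6\|\nabla f(x)\|^2+\frac{n(\delta^2+\sigma^2)}{2\Delta^2}\le CnS\big(L\delta+\|\nabla f_\Delta(x)\|^2\big).$$
The last step uses Lemma 1 and $\sigma^2/\Delta^2=SL\delta$. This bounds the norm of the covariance matrix of $Z$, and its trace is at most $n$ times as large. Lemma 2 gives part 2. □

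We next use these gradients to compute the trial point.

**Proposition 2.** *Let $x\in\mathbb R^n$, $0<\rho<1$, and $\mu\ge1$. With at most $CSn(n+\mu)/\rho$ evaluations, one can compute a point $y$ that satisfies $\Phi_x(y)-\min\Phi_x\le\rho(\varphi(x)+\delta)$ with probability at least $1-e^{-\mu}$.*

*Proof.* Let $J=\lceil\log_{4/3}(1/\rho)\rceil$ and $y_0=x$. For $j=0,\dots,J-1$, obtain $g_j$ at $y_j$ from Proposition 1, with tolerance $(3/4)^j/40$ and confidence parameter $\mu+J-j$. Set
$$y_{j+1}=y_j-\frac{g_j+2L(y_j-x)}{3L},$$
and return $y=y_J$. The failure probabilities sum to at most $e^{-\mu}$. The cost is at most
$$CSn\sum_{j<J}(4/3)^j(n+\mu+J-j)\le CSn(n+\mu)/\rho .$$

Suppose that no estimate fails. Write $\varphi=\varphi(x)$, let $y^*$ minimize $\Phi_x$, and put $\Gamma_j=\Phi_x(y_j)-\Phi_x(y^*)$. We show by induction that $\Gamma_j\le(3/4)^j(\varphi+\delta)$. This holds for $j=0$, since $\Gamma_0=\varphi$.

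Strong convexity gives $\|x-y^*\|^2\le2\varphi/L$ and $\|y_j-y^*\|^2\le2\Gamma_j/L$. Also $\nabla f_\Delta(y^*)=2L(x-y^*)$. Therefore
$$L\delta+\|\nabla f_\Delta(y_j)\|^2\le L\delta+16L\varphi+4L\Gamma_j\le20L(\varphi+\delta).$$
Smoothness and the inequality $\|\nabla\Phi_x(y_j)\|^2\ge2L\Gamma_j$ now give
$$\Gamma_{j+1}\le\Gamma_j-\frac{\|\nabla\Phi_x(y_j)\|^2}{6L}+\frac{\|g_j-\nabla f_\Delta(y_j)\|^2}{6L}\le\Big(\frac23+\frac1{12}\Big)\Big(\frac34\Big)^j(\varphi+\delta).$$
This completes the induction, and $(3/4)^J\le\rho$. □

**Proposition 3.** *An iteration of level $i$ can be carried out with at most $C2^iS\big(n^2+\lambda K(n+K)\big)$ evaluations so that, conditionally on the past, Conditions 1 and 2 hold with probability at least $1-\exp(-2^i\lambda)$.*

*Proof.* Let $\mu=2^i\lambda+2$. Compute $y$ by Proposition 2 with $\rho=\rho_i$. Then estimate $f_\Delta$ at $x^0$, $x$, and $y$ by Proposition 1 with $\rho=\rho_i/2$. Form $F^0$ and $F^s$ by substituting these estimates into $A(x)$ and $A(y)+L\|y-x\|^2$.

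The conditions fail with probability at most $4e^{-\mu}\le\exp(-2^i\lambda)$. The cost is at most $CS\big(n(n+\mu)/\rho_i+\mu/\rho_i^2\big)$. The claim follows from $1/\rho_i\le40\min\{2^{i/2},K\}$ and $\mu\le2^{i+1}\lambda$. □
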